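\documentclass[12pt,a4paper]{article}

\usepackage{latexsym,amssymb,amsmath,amsthm}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\lal}{\mathcal L}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cl}[1]{\operatorname{cl}(#1)}
\newcommand{\intr}[1]{\operatorname{int}(#1)}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\title{On projections and the Cram\'er--Wold device for the local large deviation principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

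\begin{abstract}
Let a sequence of random vectors $\{\ze_T\}_{T\ge1}$ in $\R^d$ satisfy the local large deviation principle (LLDP) with a rate function~$D$. A linear image $Q\ze_T\in\R^k$, $k<d$, need not obey the contraction principle, since $Q$ can bring back mass that has escaped to infinity. We show that, for Lebesgue almost every~$Q$, this mass only cuts off the rate function at a constant level: there is a $c(Q)\in[0,\infty]$ such that
\[
\lim_{\ep\searrow0}\limsup_{T\to\infty}T^{-1}\ln\pr(|Q\ze_T-\be|<\ep)
=-\min\Big\{\inf_{Q\al=\be}D(\al),\,c(Q)\Big\}
\]
for all $\be\in\R^k$. Conversely, any non-negative Borel function of $\ker Q$ can serve as the cut-off level. We derive two consequences, neither of which assumes tightness. First, in K.~Borovkov's truncated version of the G\"artner--Ellis theorem, one may truncate the scalar $\langle\mu,\ze_T\rangle$ instead of the vector~$\ze_T$. Second, if almost all one-dimensional projections satisfy the LLDP with the contractions of a good strictly quasi-convex function~$D$, then the vectors satisfy the LLDP with rate function~$D$. In both consequences, a dense set of directions of full Hausdorff dimension would not suffice.

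\bigskip\noindent
{\em Key words and phrases}: local large deviation principle, contraction principle, Cram\'er--Wold device, G\"artner--Ellis theorem, projection theorem.

\bigskip\noindent
{\em AMS 2020 Subject Classification}: Primary 60F10; secondary 28A75, 52A20.
\end{abstract}

\section{Introduction and the main results}

The reduction of multivariate limit theorems to univariate ones dates from~\cite{CrWo36}. In the theory of large deviations, two classical results connect a family $\{\ze_T\}$ of random vectors in $\R^d$ with its projections $\langle\mu,\ze_T\rangle$. The contraction principle (Theorem~4.2.1 in~\cite{DeZe09}) passes a large deviation principle from the vectors to the projections. The G\"artner--Ellis theorem~\cite{Ga77,El84} goes in the opposite direction, because its input, the {\em fundamental function}
\begin{equation}\label{FF}
A_0(\mu):=\lim_{T\to\infty}\frac1T\ln\exn e^{T\langle\mu,\ze_T\rangle},
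\end{equation}
is computed from one projection at a time. The standard assumptions of both results imply exponential tightness.

The local large deviation principle of~\cite{BoMo10,BoMo11} requires no tightness. In $\R^d$ it is equivalent to the weak large deviation principle of~\cite{DeZe09}. Below, $(\al)_\ep$ is the open Euclidean ball with centre $\al$ and radius~$\ep$. Unless stated otherwise, $T$ may be discrete ($T=1,2,\ldots$) or continuous.

\begin{Def}\label{def_LLDP}
For a family $\{\ze_T\}$ in $\R^d$ and $\al\in\R^d$, put
\begin{align*}
D^-(\al)&:=-\lim_{\ep\searrow0}\limsup_{T\to\infty}\frac1T\ln\pr(\ze_T\in(\al)_\ep),\\
D^+(\al)&:=-\lim_{\ep\searrow0}\liminf_{T\to\infty}\frac1T\ln\pr(\ze_T\in(\al)_\ep),
\end{align*}
so that $0\le D^-\le D^+\le\infty$. The family satisfies the {\em local large deviation principle\/} (LLDP) with rate function $D$ if $D^-=D^+=D$. A rate function is {\em good\/} if $D\not\equiv\infty$ and the level sets $\{D\le v\}$, $v<\infty$, are compact.
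\end{Def}

It is convenient for us to allow $D\equiv\infty$, which is usually excluded.

K.~Borovkov~\cite{Bo26} recently found a substitute for~\eqref{FF} that is suited to the LLDP. Set
\[
E_{T,N}(\mu):=\exn\big(e^{T\langle\mu,\ze_T\rangle};\,|\ze_T|\le N\big).
\]
We say that the {\em weak sense fundamental function\/} (WSFF) exists at $\mu$ if
\begin{equation}\label{WSFF}
\lim_{N\to\infty}\liminf_{T\to\infty}\frac1T\ln E_{T,N}(\mu)
=\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\ln E_{T,N}(\mu),
\end{equation}
and denote the common value by $A(\mu)$. This is the form of the definition given in Remark~5 of~\cite{Bo26}. Write $\lal_f(\mu):=\sup_\al(\langle\mu,\al\rangle-f(\al))$ and $\dom f:=\{f<\infty\}$. A convex function $f:\R^d\to(-\infty,\infty]$ is {\em essentially smooth\/} if $\intr{\dom f}$ is non-empty, $f$ is differentiable there, and $|\grad f|\to\infty$ at each boundary point of that set.

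\begin{Theorem}[\cite{Bo26}, Theorem~3]\label{t_B}
The LLDP with a rate function $D\not\equiv\infty$ implies that the WSFF exists and equals $\lal_D$. If the WSFF exists on $\R^d$ and is essentially smooth, then the LLDP holds with $D=\lal_A$.
\end{Theorem}

One feature of~\eqref{FF} is lost here: $A(\mu)$ is not determined by the laws of $\langle\mu,\ze_T\rangle$, since the truncation involves the whole vector. Remark~3 in~\cite{Bo26} allows any bounded neighbourhood of the origin in place of the ball. To recover the one-dimensional character of the theory, one would have to use the unbounded slab $\{\al:|\langle\mu,\al\rangle|\le N\}$. This leads to the question studied in the present paper. {\em In the absence of tightness, how are the LLDP and the WSFF of a family related to those of its projections?}

Fix $1\le k<d$. Let $\M$ be the space of real $k\times d$ matrices, with the Euclidean norm $\|\cdot\|$ and Lebesgue measure~$m$; ``almost every'' (a.e.) refers to~$m$. For $k=1$ we identify $Q\in\M$ with a vector $\mu\in\R^d$. Denote by $D_Q^\pm$ the functions of Definition~\ref{def_LLDP} for the family $\{Q\ze_T\}$. The contraction principle would predict that both are equal to
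\[
(QD)(\be):=\inf\{D(\al):Q\al=\be\},\qquad\be\in\R^k.
\]
The next two examples show two different ways in which this can fail. In both, $\xi$ is a standard normal vector independent of the other random choices.

\begin{Example}\label{Ex_1}
Fix $a>0$. Let $\ze_T$ be uniform on the sphere $\{|x|=T\}$ with probability $e^{-aT}$, and let $\ze_T=T^{-1/2}\xi$ otherwise. The LLDP holds with $D(\al)=|\al|^2/2$, and $A(\mu)=|\mu|^2/2$. For $\mu\ne0$, the projection of the uniform law on the sphere gives mass of order $1/T$ to any fixed bounded interval. Hence
\[
D_\mu^\pm(\be)=\min\{\be^2/(2|\mu|^2),\,a\},\qquad \be\in\R,
\]
and the contraction principle fails in every direction. If the sphere is used for even $T$ only, then $\{\ze_T\}$ still satisfies the LLDP, but none of its non-zero projections does.
\end{Example}

\begin{Example}\label{Ex_2}
Let $d=2$, $j:=\lceil T^{1/3}\rceil$ and $q_j:=2^{j^2}$. Take $p$ uniform on the integers in $[-jq_j,jq_j]$ and put
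\[
X_T:=j(-p,q_j),\qquad\ze_T:=X_T+T^{-1/2}\xi.
\]
As $|X_T|\ge jq_j\to\infty$, all the mass escapes and $D\equiv\infty$. Now let $\mu=t(1,\theta)$, where $t\ne0$ and
\[
\theta\in\Theta:=\{\theta\in\R:\ j\dist(q_j\theta,\mathbb Z)\to0\ \mbox{as}\ j\to\infty\}.
\]
Then $\langle\mu,X_T\rangle=tj(q_j\theta-p)$. For large $T$, this is $o(1)$ for one value of~$p$, which has probability $e^{-o(T)}$, and is at least $|t|j/2$ in modulus for all the others. So $\{\langle\mu,\ze_T\rangle\}$ satisfies the LLDP with rate function $\be^2/(2|\mu|^2)$, just as if $\ze_T$ were equal to $T^{-1/2}\xi$.

The set $\Theta$ contains every number whose fractional part has zero binary digits in the places $j^2+1,\ldots,j^2+\lceil2\log_2j\rceil$ for all large~$j$. These places have density zero, so $\Theta$ has Hausdorff dimension one in every interval. Thus the vectors $\mu$ above form a set of full Hausdorff dimension in every disc.
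\end{Example}

In Example~\ref{Ex_1}, the escaping mass cuts off the rate function at a constant level. In Example~\ref{Ex_2}, it imitates a non-constant rate function. Our main result says that the second effect is confined to a null set of projections, while the level in the first can depend on the direction in an arbitrary way. Put
\begin{equation}\label{def_c}
c(Q):=-\lim_{N\to\infty}\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\ln\pr(|Q\ze_T|<N,\ |\ze_T|>R)\in[0,\infty].
\end{equation}
This is a Borel function on $\M$ that depends on $\ker Q$ only. By $\cl f$ we denote the largest lower semicontinuous minorant of~$f$.

\begin{Theorem}\label{t_main}
Let $T$ be discrete.

{\rm (i)} Suppose that $\{\ze_T\}$ satisfies the LLDP with a rate function~$D$. Then, for a.e.\ $Q\in\M$,
\begin{equation}\label{main}
D_Q^-(\be)=\min\{(QD)(\be),\,c(Q)\}\quad\mbox{for all }\be\in\R^k,
\end{equation}
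and $D_Q^+(\be)=D_Q^-(\be)$ whenever $(QD)(\be)\le c(Q)$. In particular, for a.e.~$Q$, the sequence $\{Q\ze_T\}$ satisfies the LLDP with rate function $QD$ if and only if $c(Q)\ge\sup QD$. This is always so when $D_Q^-$ is unbounded.

{\rm (ii)} Let $D:\R^d\to[0,\infty]$ be lower semicontinuous, and let $c_0:\M\to[0,\infty]$ be a Borel function that depends on $\ker Q$ only. Then there is a sequence $\{\ze_T\}$ satisfying the LLDP with rate function $D$ such that, for a.e.~$Q$, the sequence $\{Q\ze_T\}$ satisfies the LLDP with rate function $\min\{\cl{QD},c_0(Q)\}$.
\end{Theorem}

\begin{Rem}
Since $D_Q^-$ is lower semicontinuous, $QD$ can be replaced by $\cl{QD}$ in~\eqref{main}. Therefore, up to null sets of matrices, the theorem describes all the collections $\{D_Q^-\}_{Q\in\M}$ that are compatible with a given~$D$. If $D$ is good, then so is $QD$, and in~(ii) one has $\cl{QD}=QD$ and $c=c_0$ a.e. The restriction $(QD)(\be)\le c(Q)$ in~(i) cannot be removed, by the last sentence of Example~\ref{Ex_1}.
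\end{Rem}

\begin{Rem}
Let $\{\xi_T\}$ and $\{\eta_T\}$ be independent real sequences satisfying the LLDP with rate functions $D_1$ and $D_2$. Apply~(i) to the pairs $(\xi_T,\eta_T)$. For a.e.\ $\theta\in\R$, the function $D^-$ of the sums $\xi_T+\theta\eta_T$ is then the infimal convolution $\inf_y(D_1(\be-\theta y)+D_2(y))$, cut off at a level that depends only on~$\theta$.
\end{Rem}

We return to the truncation by slabs.

\begin{Def}
Denote by $\underline A_1(\mu)$ and $\overline A_1(\mu)$ the left- and right-hand sides of~\eqref{WSFF} with $E_{T,N}(\mu)$ replaced by
\begin{equation}\label{slab}
\exn\big(e^{T\langle\mu,\ze_T\rangle};\,|\langle\mu,\ze_T\rangle|\le N\big).
\end{equation}
If they coincide, we say that $A_1(\mu)$ exists and equals their common value.
\end{Def}

Thus $A_1(\mu)$ is the value at the point $1$ of the WSFF of the scalar family $\{\langle\mu,\ze_T\rangle\}$. The truncation now depends on~$\mu$, so H\"older's inequality no longer gives convexity.

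\begin{Theorem}\label{t_slab}
{\rm (i)} Let $T$ be discrete and let $\{\ze_T\}$ satisfy the LLDP with a rate function~$D$. Then, for a.e.\ $\mu\in\R^d$, either $A_1(\mu)$ exists and equals $\lal_D(\mu)$, or $\overline A_1(\mu)=\infty$.

{\rm (ii)} Let $\{\ze_T\}$ be any family such that $A_1(\mu)$ exists and is finite for a.e.\ $\mu$ in a non-empty open set~$G$. Then $A(\mu)$ exists and is finite for all $\mu\in G$, and $A=A_1$ a.e.\ in~$G$.

{\rm (iii)} Let $\Lambda$ be an essentially smooth convex function, and let $\{\ze_T\}$ be any family such that $A_1(\mu)$ exists and equals $\Lambda(\mu)$ for a.e.\ $\mu\in\intr{\dom\Lambda}$. Then $\{\ze_T\}$ satisfies the LLDP with rate function $\lal_\Lambda$.
\end{Theorem}

\begin{Rem}
Replacing the event in~\eqref{slab} by $\{\langle\mu,\ze_T\rangle\le N\}$ changes the expectation by at most $e^{-TN}$, and so does not change~$A_1$. Part~(iii) therefore says that, to prove the LLDP, one may simply delete from $\exn e^{T\langle\mu,\ze_T\rangle}$ the term that appears in the tail condition of Varadhan's lemma (Theorem~4.3.1 in~\cite{DeZe09}). No estimate of that term is needed.
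\end{Rem}

The last theorem is a Cram\'er--Wold device for the LLDP. By a $k$-dimensional ball we mean a ball of positive radius in a $k$-dimensional affine plane.

\begin{Theorem}\label{t_CW}
Suppose that, for a.e.\ $Q\in\M$, the family $\{Q\ze_T\}$ satisfies the LLDP with a good rate function~$D_Q$. Let $\mathcal D$ be the class of good rate functions $D$ on $\R^d$ such that $QD=D_Q$ for a.e.~$Q$.

{\rm (i)} The class $\mathcal D$ is non-empty. If $\mathcal D=\{D\}$, then $\{\ze_T\}$ satisfies the LLDP with rate function~$D$. If $\mathcal D$ has more than one element, then there is a sequence that satisfies the hypothesis with the same $D_Q$ but does not satisfy the LLDP.

{\rm (ii)} If some $D\in\mathcal D$ has convex level sets and is not equal to a finite constant on any $k$-dimensional ball, then $\mathcal D=\{D\}$.
\end{Theorem}

\begin{Rem}
For $k=1$, the condition in~(ii) is strict quasi-convexity. It holds for $D(\al)=|\al|$ and for the non-convex $D(\al)=\ln(1+|\al|^2)$. In neither case is $\lal_D$ essentially smooth. Some condition is needed, since a closed ball and its boundary have the same image under every $Q\in\M$.
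\end{Rem}

\begin{Rem}
The hypotheses of Theorems~\ref{t_slab}(iii) and~\ref{t_CW} do not imply tightness. In Example~\ref{Ex_1}, use the sphere of radius $e^{T^2}$ with probability~$1/2$. Then every non-zero projection satisfies the LLDP with rate function $\be^2/(2|\mu|^2)$, and $A_1(\mu)=|\mu|^2/2$, while $A_0(\mu)=\infty$ for $\mu\neq0$.

Example~\ref{Ex_2} shows that ``a.e.'' in the hypotheses of Theorems~\ref{t_slab}(ii), (iii) and~\ref{t_CW} cannot be replaced by ``on a dense set of full Hausdorff dimension''. By contrast, if the limit~\eqref{FF} exists and is finite on a dense set, then it exists everywhere, by convexity.
\end{Rem}

The next example shows that Theorem~\ref{t_main}(i) is false for continuous~$T$, and that it has no analogue for Baire category.

\begin{Example}\label{Ex_3}
Let $d=2$, $e_T:=(\cos T,\sin T)$ and $\ze_T:=T\exp\{Ue^{T^2}\}e_T$, where $U$ is uniform on $(0,1)$. Then $D\equiv\infty$, so~\eqref{main} would make $D_\mu^-$ constant. If $I$ is a compact interval not containing zero, then $\pr(\langle\mu,\ze_T\rangle\in I)\le C_Ie^{-T^2}$. Hence $D_\mu^-(\be)=\infty$ for all $\mu$ and all $\be\ne0$.

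For continuous $T$, every $\mu$ is orthogonal to $e_T$ for arbitrarily large~$T$. So $D_\mu^-(0)=0$, and~\eqref{main} fails for all~$\mu$. For discrete $T$, one has $D_\mu^-(0)=0$ whenever $|\langle\mu,e_T\rangle|<T^{-2}\exp\{-e^{T^2}\}$ infinitely often. Such $\mu$ form a dense $G_\de$ set.
\end{Example}

We close this section with comments on related work. For exponentially tight families one has $c\equiv\infty$, and Theorem~\ref{t_main}(i) reduces to the contraction principle. We know of no earlier result on typical projections in the LLDP without tightness. The sequel~\cite{BoBo26} to~\cite{Bo26} treats trajectories of processes and uses untruncated moments. Weak large deviation principles are passed to projective limits in~\cite{Pe19}, but the $k$-dimensional projections of $\R^d$ do not form a directed system. The almost sure results on random projections in~\cite{GaKiRa17} concern a different problem, in which the dimension grows. For Cram\'er--Wold theorems that identify a law or a weak limit from a set of directions of positive measure, see~\cite{CuFrRa07,ChHe26}.

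In form, Theorem~\ref{t_main}(i) resembles Marstrand's projection theorem~\cite{Ma54}. Its proof is a weighted version of the density argument behind Cassels' lemma in metric Diophantine approximation~\cite{Ca50}; see~\cite{BeVe08} for neighbourhoods of planes. Part~(ii) rests on Falconer's theorem on sets with prescribed projections~\cite{Fa86}. In Section~\ref{Sec_3} we use the known method of extracting subsequences and identifying their rate functions~\cite{OBVe95,Pu01}. The uniqueness argument in the proof of Theorem~\ref{t_slab}(iii) is also known; see~\cite{OBVe95} and the discussion in~\cite{AkGaKo05}.

\section{Proof of Theorem~\ref{t_main}}\label{Sec_2}

We will use the following standard facts (see Theorem~4.1.11 in~\cite{DeZe09} and its proof). The functions $D^\pm$ are lower semicontinuous, and, under the LLDP,
\begin{equation}\label{weak}
\liminf_{T\to\infty}\frac1T\ln\pr(\ze_T\in O)\ge-\inf_OD,
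\qquad
\limsup_{T\to\infty}\frac1T\ln\pr(\ze_T\in K)\le-\inf_KD
\end{equation}
for open $O$ and compact~$K$.

\medskip
(i)~For later use, we prove this part when $T$ runs through any sequence $T_1<T_2<\cdots$ with $T_n\ge n$.

If $|x|$ is large, then a small change of $Q$ moves $Qx$ from one given ball to another. The first lemma shows that this can usually be done without leaving a prescribed set of matrices.

\begin{Lemma}\label{l_1}
Let $V,W$ be open balls in $\R^k$ and let $F\subset\M$ be a bounded Borel set. There are a constant $C<\infty$ and Borel sets $F_j\subset F$, $j\ge1$, such that $m(F\setminus\bigcup_jF_j)=0$ and
\begin{equation}\label{compare}
m\{Q\in F_j:Qx\in V\}\le C\,m\{Q\in F:Qx\in W\}\quad\mbox{whenever }|x|>j.
\end{equation}
\end{Lemma}

\begin{proof}
Let $W=(\be)_\ep$, choose $L\ge\ep$ with $V\subset(\be)_L$, and put $\kappa:=(\ep/(2L))^{kd}$. Write $B(Q,r)$ for the open ball in $\M$ and $v_r$ for its volume. Set
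\[
F_j:=\{Q\in F:\ m(B(Q,r)\setminus F)\le\kappa v_r/2\ \mbox{ for all }r\in(0,2L/j]\}.
\]
These sets are relatively closed in $F$. By Lebesgue's density theorem, they cover almost all of~$F$.

Fix $x$ with $|x|>j$ and put $r:=2L/|x|$. Denote by $X$ and $Y$ the sets on the left- and right-hand sides of~\eqref{compare}. For $Q\in X$, the matrix
\[
Q':=Q+|x|^{-2}(\be-Qx)x^\top
\]
satisfies $Q'x=\be$ and $\|Q'-Q\|<L/|x|$. Hence the ball $B(Q',\ep/|x|)$ lies in $B(Q,r)$, and all its elements map $x$ into~$W$. This ball has volume $\kappa v_r$. Since $Q\in F_j$ and $r<2L/j$, at least half of it belongs to~$F$. Thus $m(Y\cap B(Q,r))\ge\kappa v_r/2$ for all $Q\in X$. By Fubini's theorem,
\[
\frac{\kappa v_r}2\,m(X)\le\int_Xm(Y\cap B(Q,r))\,dQ=\int_Ym(X\cap B(Q,r))\,dQ\le v_r\,m(Y).
\]
This is~\eqref{compare} with $C=2/\kappa$.
\end{proof}

For an open ball $V\subset\R^k$, put
\begin{align*}
p_T(Q,V,R)&:=\pr(Q\ze_T\in V,\ |\ze_T|>R),\\
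\rho(Q,V)&:=\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\ln p_T(Q,V,R).
\end{align*}
The function $p_T$ is Borel in $Q$ and non-increasing in~$R$. The next lemma does not use the LLDP.

\begin{Lemma}\label{l_2}
For a.e.\ $Q\in\M$, one has $\rho(Q,V)=-c(Q)$ for all open balls $V\subset\R^k$.
\end{Lemma}

\begin{proof}
Fix two balls $V,W$. We first show that $\rho(Q,V)\le\rho(Q,W)$ for a.e.~$Q$. If this inequality fails at $Q$, then there are rational $a,b$ with $\rho(Q,W)<a<b<\rho(Q,V)$. For some integer $l$, the matrix $Q$ then belongs to
\[
F=F(a,l):=\{Q:\ \|Q\|\le l,\ \ p_T(Q,W,l)\le e^{aT}\mbox{ for all }T\ge l\}.
\]
There are countably many triples $(a,b,l)$. So it suffices to prove that $\rho(Q,V)\le b$ for a.e.\ $Q\in F(a,l)$, whenever $a<b$.

Take the sets $F_j$ from Lemma~\ref{l_1}, fix $j$, and let $R:=\max\{j,l\}$. Integrate~\eqref{compare} over $\{|x|>R\}$ with respect to the law of~$\ze_T$. For $T\ge l$, this gives
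\[
\int_{F_j}p_T(Q,V,R)\,dQ\le C\int_Fp_T(Q,W,R)\,dQ\le C\,m(F)\,e^{aT}.
\]
Since $T_n\ge n$, it follows that
\[
\int_{F_j}\sum_{n\ge l}e^{-bT_n}p_{T_n}(Q,V,R)\,dQ\le C\,m(F)\sum_{n\ge l}e^{-(b-a)n}<\infty.
\]
Hence $p_T(Q,V,R)=o(e^{bT})$, and so $\rho(Q,V)\le b$, for a.e.\ $Q\in F_j$. Taking the union over $j$ proves the inequality.

Now apply it to all pairs of balls with rational centres and radii. For a.e.~$Q$, the value $\rho(Q,V)$ is the same for all such balls. Since $\rho$ is monotone in $V$, it is the same for all balls. By~\eqref{def_c}, this value is $-c(Q)$.
\end{proof}

Fix a matrix $Q$ for which the conclusion of Lemma~\ref{l_2} holds, and let $\be\in\R^k$. The first bound in~\eqref{weak}, applied to the preimage of $(\be)_\ep$, gives
\begin{equation}\label{easy}
D_Q^-(\be)\le D_Q^+(\be)\le(QD)(\be).
\end{equation}
Also $\pr(Q\ze_T\in(\be)_\ep)\ge p_T(Q,(\be)_\ep,R)$ for every $R$, so Lemma~\ref{l_2} gives $D_Q^-(\be)\le c(Q)$.

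For the opposite inequality, consider the compact sets
\[
K_{R,\ep}:=\{\al:|\al|\le R,\ |Q\al-\be|\le\ep\}.
\]
For $\ep\le1$ one has
\[
\pr(Q\ze_T\in(\be)_\ep)\le\pr(\ze_T\in K_{R,\ep})+p_T(Q,(\be)_1,R).
\]
By compactness and lower semicontinuity, $\inf_{K_{R,\ep}}D$ increases to $\inf_{K_{R,0}}D\ge(QD)(\be)$ as $\ep\searrow0$. The second bound in~\eqref{weak} now yields
\[
-D_Q^-(\be)\le\max\Big\{-(QD)(\be),\ \limsup_{T\to\infty}\frac1T\ln p_T(Q,(\be)_1,R)\Big\}.
\]
Letting $R\to\infty$ and using Lemma~\ref{l_2}, we obtain~\eqref{main}. The other claims of part~(i) follow from~\eqref{main} and~\eqref{easy}.

\medskip
(ii)~Put $n:=d-1$ and write $Q=(Q^\circ,q)$, where $q\in\R^k$ is the last column. Discarding a null set, we assume that $Q^\circ$ has rank $k$ and $q\ne0$. Then
\[
L_Q:=\{y\in\R^n:Q^\circ y+q=0\}
\]
is an affine plane of dimension $n-k$. The vectors $(y,1)$, $y\in L_Q$, span $\ker Q$, so $c_0(Q)$ depends on $L_Q$ only. The map $Q\mapsto L_Q$ is a smooth submersion onto the manifold of all such planes. In particular, it has smooth local sections, and the preimages of null sets are null. Let $\gamma$ be the standard Gaussian measure on~$\M$.

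We need the following theorem of Falconer~\cite{Fa86}; see also Section~4 of~\cite{FaFrJi15}. {\em Let $1\le k<n$. For each $k$-dimensional subspace $\Pi\subset\R^n$, let a set $G_\Pi\subset\Pi$ be given, such that $\{(\Pi,v):v\in G_\Pi\}$ is Borel. Then there is a Borel set $E\subset\R^n$ whose orthogonal projection onto $\Pi$ differs from $G_\Pi$ by a set of $k$-dimensional measure zero, for almost every~$\Pi$.}

\begin{Lemma}\label{l_3}
Let $v\ge0$ and $\eta>0$. There are a non-empty compact set $K\subset\R^n$ and a $\de>0$ such that, for all $Q$ outside a set of $\gamma$-measure less than~$\eta$,
\begin{equation}\label{hit}
L_Q\cap K\ne\varnothing\ \mbox{ if }c_0(Q)\le v,
\qquad
\dist(L_Q,K)>2\de\ \mbox{ if }c_0(Q)>v.
\end{equation}
\end{Lemma}

\begin{proof}
Let $S:=\{Q:c_0(Q)\le v\}$. There is a Borel set $E\subset\R^n$ such that, for a.e.~$Q$, the plane $L_Q$ meets $E$ if and only if $Q\in S$. Indeed, if $k=n$ then the planes are points, and we take $E:=\bigcup_{Q\in S}L_Q$. If $k<n$, then a plane $u+\Pi^\perp$, $u\in\Pi$, meets a set exactly when $u$ lies in the projection of that set onto~$\Pi$. So we apply Falconer's theorem with
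\[
G_\Pi:=\{u\in\Pi:\ u+\Pi^\perp=L_Q\mbox{ for some }Q\in S\}.
\]

By the Jankov--von Neumann theorem (Theorem~18.1 in~\cite{Ke95}), there is a $\gamma$-measurable choice of $y(Q)\in E\cap L_Q$ for a.e.\ $Q\in S$. By Lusin's theorem, $y$ is defined and continuous on a compact set $S'\subset S$ with $\gamma(S\setminus S')<\eta/2$. Put $K:=y(S')\cup\{0\}$. Then $L_Q$ meets $K$ for $Q\in S'$. For a.e.\ $Q\notin S$, the plane $L_Q$ misses $E\cup\{0\}$, and so lies at a positive distance from~$K$. It remains to take $\de$ small enough.
\end{proof}

For $j\ge1$ and $0\le i\le j^2$, apply Lemma~\ref{l_3} with $v=i/j$ and $\eta=2^{-j}/(j^2+1)$. Denote the resulting objects by $K_{j,i}$ and $\de_{j,i}$. Let $U_{j,i}$ be the open $\de_{j,i}$-neighbourhood of $K_{j,i}$, and let $\nu_{j,i}$ be the uniform distribution on it. Choose $j=j(T)\to\infty$ so slowly that, for all large $T$ and all $i\le j^2$,
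\[
j\le T,\qquad\de_{j,i}\ge T^{-1/2},\qquad\operatorname{vol}(U_{j,i})\le T.
\]
Let $P_T'$ be the image of the measure
\[
\frac1{3(j^2+1)}\sum_{i=0}^{j^2}e^{-Ti/j}\nu_{j,i}
\]
under the map $y\mapsto T(y,1)\in\R^d$. It has mass at most $1/3$ and is carried by $\{|x|\ge T\}$.

By the Borel--Cantelli lemma, a.e.\ $Q$ satisfies~\eqref{hit} for all the pairs $(j,i)$ with $j$ large enough. Fix such a $Q$ and a ball $W=(\be)_\ep$. We claim that
\begin{equation}\label{far}
\lim_{T\to\infty}\frac1T\ln P_T'(Q^{-1}W)=-c_0(Q).
\end{equation}

Since $Q^\circ$ has rank $k$, there is a $\sigma>0$ such that $|Q^\circ y+q|\ge\sigma\dist(y,L_Q)$ for all~$y$. Let $T$ be large. If $i/j<c_0(Q)$ and $y\in U_{j,i}$, then
\[
T|Q^\circ y+q|\ge T\sigma\de_{j,i}\ge\sigma T^{1/2}.
\]
So these values of $i$ contribute nothing, and $P_T'(Q^{-1}W)\le e^{-Tc_0(Q)}$, with the convention $e^{-\infty}=0$.

For the lower bound, assume that $c_0(Q)<\infty$ and take $i:=\lceil jc_0(Q)\rceil$, which is at most $j^2$ for large~$T$. Choose $y_T\in L_Q\cap K_{j,i}$, and fix $z$ with $Q^\circ z=\be$. For large $T$, the open ball with centre $y_T+z/T$ and radius $\ep/(T\|Q^\circ\|)$ lies in $U_{j,i}$. On this ball, $T(Q^\circ y+q)\in W$. Its $\nu_{j,i}$-measure is at least a positive constant times $T^{-n-1}$. Since $i/j\to c_0(Q)$, this proves~\eqref{far}.

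Next we construct the part of the law that produces~$D$. Choose $\al_1,\al_2,\ldots\in\dom D$, repetitions being allowed, so that the points $(\al_l,D(\al_l))$ are dense in the graph of $D$ over $\dom D$. Let $P_T''$ be the sum of the masses $(3T)^{-1}e^{-TD(\al_l)}$ placed at $\al_l$, $l\le T$. If $D\equiv\infty$, put $P_T'':=0$. The total mass is at most $1/3$, and for every open $O\subset\R^d$, bounded or not,
\begin{equation}\label{near}
\lim_{T\to\infty}\frac1T\ln P_T''(O)=-\inf_{l:\,\al_l\in O}D(\al_l)=-\inf_OD.
\end{equation}

Let the law of $\ze_T$ be $P_T'+P_T''$, with the remaining mass placed at $(0,\ldots,0,T)$. On any bounded set, this law coincides with $P_T''$ for large~$T$. By~\eqref{near} and lower semicontinuity, the LLDP holds with rate function~$D$. The last atom is mapped by $Q$ to $Tq$, which eventually leaves~$W$. Hence~\eqref{far} and~\eqref{near} give
\[
\lim_{T\to\infty}\frac1T\ln\pr(Q\ze_T\in(\be)_\ep)=-\min\Big\{\inf_{(\be)_\ep}QD,\ c_0(Q)\Big\}.
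\]
Letting $\ep\searrow0$ completes the proof of Theorem~\ref{t_main}.\hfill$\Box$

\section{Proofs of Theorems~\ref{t_slab} and~\ref{t_CW}}\label{Sec_3}

We begin with two standard observations.

First, every sequence of parameter values tending to infinity has a subsequence $T_n\ge n$ along which the LLDP holds. Indeed, by the diagonal procedure one can ensure that $\ell(V):=\lim_nT_n^{-1}\ln\pr(\ze_{T_n}\in V)\in[-\infty,0]$ exists for all balls $V$ with rational centres and radii. Along this subsequence, $D^\pm(\al)=-\inf_{V\ni\al}\ell(V)$. We call the rate functions of such subsequences {\em limit rate functions}. Theorem~\ref{t_main}(i) was proved for these subsequences.

If there is only one limit rate function $D$, then the whole family satisfies the LLDP with that rate function. To see this, apply~\eqref{weak} along subsequences. It shows that all the limit points of $T^{-1}\ln\pr(\ze_T\in(\al)_\ep)$ lie between $-D(\al)$ and $-\inf_{|x-\al|\le\ep}D(x)$, and the latter tends to $-D(\al)$ as $\ep\searrow0$.

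Second, restricting the expectation to a small ball around $\al$ shows that, for any family and $|\al|<N$,
\begin{equation}\label{Lap_low}
\begin{split}
\liminf_{T\to\infty}\frac1T\ln E_{T,N}(\mu)&\ge\langle\mu,\al\rangle-D^+(\al),\\
\limsup_{T\to\infty}\frac1T\ln E_{T,N}(\mu)&\ge\langle\mu,\al\rangle-D^-(\al).
\end{split}
\end{equation}
Under the LLDP, covering $\{|\al|\le N\}$ by finitely many small closed balls and using~\eqref{weak} gives
\begin{equation}\label{Lap_up}
\limsup_{T\to\infty}\frac1T\ln E_{T,N}(\mu)\le\lal_D(\mu).
\end{equation}
These are the estimates behind the first half of Theorem~\ref{t_B}. They show that the LLDP implies $A=\lal_D$, also when $D\equiv\infty$.

\medskip
{\sl Proof\/} of Theorem~\ref{t_slab}.
(i)~Take $k=1$ and a vector $\mu$ for which the conclusion of Theorem~\ref{t_main}(i) holds. If $c(\mu)<\infty$, then~\eqref{Lap_low}, applied to the scalar family $\{\langle\mu,\ze_T\rangle\}$ at the point~$1$, gives
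\[
\overline A_1(\mu)\ge\sup_{\be\in\R}(\be-D_\mu^-(\be))\ge\sup_{\be\in\R}(\be-c(\mu))=\infty.
\]
If $c(\mu)=\infty$, then the scalar family satisfies the LLDP with rate function $\mu D$. Hence $A_1(\mu)$ exists and equals $\sup_\be(\be-(\mu D)(\be))=\lal_D(\mu)$. This argument is valid along any sequence $T_n\ge n$.

\smallskip
(ii)~Let $D$ be a limit rate function. Where $A_1$ exists, it is unchanged by passing to a subsequence. Thus~(i) shows that $\lal_D=A_1$ a.e.\ in~$G$. In particular, $D\not\equiv\infty$, and the closure of the convex set $\dom\lal_D$ contains~$G$. It follows that $G\subset\intr{\dom\lal_D}$, so $\lal_D$ is finite and continuous on~$G$. Its restriction to $G$ is therefore the same function $H$ for all limit rate functions~$D$.

Fix $\mu\in G$. Choose $r>0$ so that the closed ball of radius $r$ about $\mu$ lies in~$G$, and let $C$ be the maximum of $H$ on that ball. For $|u|\le r$ one has $\langle\mu+u,\al\rangle-D(\al)\le C$, and so
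\[
\langle\mu,\al\rangle-D(\al)\le C-r|\al|,\qquad\al\in\R^d.
\]
The left-hand side is upper semicontinuous. Hence its supremum $H(\mu)$ is attained at a point with $|\al|\le N_0:=(C-H(\mu))/r$, and $N_0$ does not depend on~$D$.

Let $N>N_0$. By~\eqref{Lap_low} and~\eqref{Lap_up}, $T^{-1}\ln E_{T,N}(\mu)\to H(\mu)$ along the subsequence that defines~$D$. Every sequence contains such a subsequence, so the convergence holds for the whole family. Thus $A(\mu)=H(\mu)$.

\smallskip
(iii)~Put $G:=\intr{\dom\Lambda}$ and let $D$ be a limit rate function. It suffices to show that $D=\lal_\Lambda$. By the proof of~(ii) and continuity, $\lal_D=\Lambda$ on~$G$. Therefore
\[
D(\al)\ge\sup_{\mu\in G}(\langle\mu,\al\rangle-\Lambda(\mu))=\lal_\Lambda(\al),
\]
where the equality is Corollary~12.2.2 in~\cite{Ro70}.

Let $\al$ lie in the relative interior of $\dom\lal_\Lambda$. By essential smoothness, $\al=\grad\Lambda(\mu)$ for some $\mu\in G$ (Corollary~26.4.1 in~\cite{Ro70}, applied to $\cl\Lambda$). We saw in~(ii) that the supremum defining $\lal_D(\mu)$ is attained. Any maximizer is a subgradient of $\lal_D$ at $\mu$, and so equals~$\al$. Hence
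\[
D(\al)=\langle\mu,\al\rangle-\Lambda(\mu)\le\lal_\Lambda(\al).
\]
Any other $\al\in\dom\lal_\Lambda$ can be approached along a segment from the relative interior. Along it, $\lal_\Lambda$ tends to $\lal_\Lambda(\al)$ (Theorem~7.5 in~\cite{Ro70}). Lower semicontinuity of $D$ then gives $D(\al)\le\lal_\Lambda(\al)$. Theorem~\ref{t_slab} is proved.\hfill$\Box$

\medskip
{\sl Proof\/} of Theorem~\ref{t_CW}.
(i)~Let $D$ be a limit rate function. Theorem~\ref{t_main}(i), applied along the corresponding subsequence, gives $D_Q=\min\{QD,c(Q)\}$ for a.e.~$Q$. A good rate function is unbounded, so $c(Q)=\infty$ and $D_Q=QD$ for a.e.~$Q$. In particular, $D\not\equiv\infty$.

Choose finitely many such matrices $Q_i$ whose kernels have trivial intersection. Since $D(\al)\ge\max_iD_{Q_i}(Q_i\al)$, the level sets of $D$ are bounded. They are closed by lower semicontinuity, so $D$ is good. Thus $\mathcal D$ contains all the limit rate functions, which proves the first two claims.

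If $D,D'\in\mathcal D$ are distinct, apply Theorem~\ref{t_main}(ii) to each of them with $c_0\equiv\infty$. Use the first of the resulting sequences for even $T$ and the second for odd~$T$. The combined sequence does not satisfy the LLDP, while its image under a.e.\ $Q$ satisfies it with rate function~$D_Q$.

\smallskip
(ii)~Let $D'\in\mathcal D$, and put $K_v:=\{D\le v\}$, $K_v':=\{D'\le v\}$. These sets are compact, so $\{QD\le v\}=QK_v$, and likewise for~$D'$. Hence
\begin{equation}\label{same}
QK_v'=QK_v\quad\mbox{for all }v\in[0,\infty)
\end{equation}
for a.e.~$Q$. The image of a compact set depends continuously on $Q$ in the Hausdorff metric, so~\eqref{same} holds for all $Q\in\M$. Taking matrices with a single non-zero row, we see that $K_v$ and $K_v'$ have the same support function. As $K_v$ is convex, $K_v'\subset K_v$. That is, $D'\ge D$.

Now let $v:=D(\al)<\infty$. We must show that $\al\in K_v'$. The point $\al$ is not the centre of a $k$-dimensional ball contained in~$K_v$. Otherwise, the convex set $\{D<v\}$, which does not contain~$\al$, would miss an open half of that ball. Then $D$ would equal $v$ on this half, contrary to the assumption.

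Asplund's theorem (\cite{As63}; see also Section~2.1 in~\cite{Sc14}) states that a point of a compact convex set $K\subset\R^d$ that is not the centre of a $k$-dimensional ball in $K$ is a limit of $(k-1)$-exposed points. These are the points $\al'\in K$ lying in a supporting hyperplane $\Pi$ with $\dim(\Pi\cap K)\le k-1$.

Take such $\al'$ and $\Pi$ for $K=K_v$. Since $\dim\Pi=(d-k)+(k-1)$, there is a $(d-k)$-dimensional plane in $\Pi$ that meets $K_v$ at $\al'$ only. This plane has the form $\{x:Qx=Q\al'\}$ for some $Q\in\M$. By~\eqref{same}, it meets $K_v'$. Since $K_v'\subset K_v$, we get $\al'\in K_v'$. Finally, $K_v'$ is closed, so $\al\in K_v'$. Hence $D'=D$, and Theorem~\ref{t_CW} is proved.\hfill$\Box$

\end{document}
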